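# Exact algorithms and lower bounds for matrix bids with different rankings

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a matrix bid auction, every bidder ranks the items, and his offer for an item depends on how many higher ranked items he wins. For a fixed number of bidders, the winner determination problem is known to be solvable in polynomial time if all rankings coincide. This paper asks how much the rankings may differ. We show that the problem is NP-hard for two bidders. We then associate a number $\omega$, the harmonic width, with every profile of rankings. For any fixed number of bidders and every individual profile, the smallest pure dynamic program, i.e. $(\max,+)$-circuit, that computes the optimum has size $2^{\Theta(\omega)}$, and we construct such a program in time $2^{O(\omega)}$. Still for a fixed number of bidders, we give two results beyond dynamic programming. Under the exponential time hypothesis, a recursively enumerable class of profiles that is closed under cloning of items is solvable in polynomial time if and only if $\omega$ is at most logarithmic in the number of items. Unconditionally, a class of profiles has exact linear programming formulations of quasi-polynomial size if and only if $\omega$ is at most polylogarithmic.

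*Keywords:* Combinatorial auction; Matrix bids; Winner determination; Dynamic programming; Treewidth; Extended formulations

## 1. Introduction

A combinatorial auction lets bidders make offers on sets of items. Choosing disjoint sets of maximum total value is known as the winner determination problem (see Cramton et al. [1]). Since there are exponentially many sets, the auctioneer has to provide a concise format for the offers, and the difficulty of the problem depends on this format.

Matrix bids are one such format, introduced by Day [2] (see also Day and Raghavan [3]). Let $G$ be a set of $m\ge2$ items and $B=\{1,\dots,n\}$ a set of $n\ge2$ bidders. Bidder $j$ ranks all items, and $r_{ij}$ denotes the position of item $i$ in his ranking. He also submits an entry $b_{ijk}$, possibly negative, for every item $i$ and every $k\le r_{ij}$. His bid on a set $S$ is

$$b_j(S)=\sum_{i\in S}b_{i,j,k(i,j,S)},\qquad k(i,j,S)=|\{l\in S:r_{lj}\le r_{ij}\}|. \tag{1}$$

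An allocation gives disjoint sets $S_1,\dots,S_n$ to the bidders, and its value is $\sum_j b_j(S_j)$. Items may remain unsold. The *incidence vector* of an allocation has $x_{ijk}=1$ if $i\in S_j$ and $k=k(i,j,S_j)$, and $x_{ijk}=0$ otherwise. The value of the allocation is thus $b\cdot x$.

For instance, a carrier could bid as follows on three delivery districts.

| | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| North | 4 | | |
| Centre | 1 | 3 | |
| South | 2 | 2 | −1 |

He offers $4+2$ for North and South, and $4+3-1$ for all three districts. A competitor with a depot elsewhere may need another ranking to express his preferences. We call the collection $\Pi$ of the $n$ rankings the *profile* of the auction.

### 1.1. Motivation

Day [2] shows that winner determination with matrix bids is NP-hard. Goossens and Spieksma [4] prove that it is APX-hard even if all rankings are identical. They also show that it reduces to a longest path problem of polynomial size if, in addition, the number of bidders is fixed. Goossens et al. [5] show how to recognize properties such as free disposal and submodularity in a matrix bid.

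The polynomial-time result in [4] thus has two hypotheses, and the hardness result shows that the bound on the number of bidders cannot be dropped. To our knowledge, the role of the other hypothesis has not been examined. Yet the ranking determines which preferences a bidder can express, so prescribing a single ranking is a real restriction. We therefore ask *for which profiles an auction with few bidders can be solved efficiently, whatever the entries are*.

An obvious candidate for an answer is the treewidth $t(\Pi)$ of the *ranking graph*, in which two items are adjacent if they are consecutive in some ranking. For two rankings, this graph is familiar from permutation pattern matching (Ahal and Rabinovich [6], Berendsohn et al. [7]). It gives only part of the answer. We will see profiles with equally many items and treewidth of the same order, such that some have a dynamic program of polynomial size and others do not. The reason is that a matrix bid passes a count along its ranking, and a count carries more information over a long stretch than over a short one.

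### 1.2. Our contribution

In Section 2, we prove that the problem is NP-hard for two bidders, even with non-decreasing submodular bids. In Section 3, we define the harmonic width $\omega$ of a profile.

Section 4 contains the main result. We solve the winner determination problem with $(n+1)^{O(\omega)}$ operations. For fixed $n$, we show that every $(\max,+)$-circuit needs $2^{\Omega(\omega)}$ operations, on every profile. Hence, for fixed $n$, pure dynamic programs of polynomial size exist exactly when $\omega=O(\log m)$.

Section 5 treats arbitrary algorithms and linear programs, again for fixed $n$. Under stated complexity assumptions, we characterize polynomial time for recursively enumerable classes closed under cloning, and quasi-polynomial time for all classes. The corresponding bound for linear programs is unconditional.

We use several ideas from the literature. Modeling dynamic programs by $(\max,+)$-circuits goes back to Jerrum and Snir [8] and Jukna [9]. The closest precedent for our main result is by Korhonen [10], who shows that treewidth determines the circuit size for weighted independent set on every graph of bounded degree. We follow his plan of combining a balanced decomposition of the circuit with a witness of large width. Related worst-case circuit bounds are given by Fan et al. [11], in terms of entropic width, and by Kluk and Nederlof [12]. Our decomposition procedure adapts that of Oum and Seymour [13]. Section 5 relies on theorems of Marx [14] and of Chekuri and Chuzhoy [15], and uses grid minors much as Chandrasekaran et al. [16] do for graphical models.

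## 2. Computational complexity for two bidders

Consider one bidder and a set $S$. His *counter* $c_p$ is the number of items of $S$ among the first $p$ items of his ranking, with $c_0=0$. A *rule* is any condition on the pair $(c_{p-1},c_p)$ for a single position $p$. A matrix bid only has entries for items that are won, but it can penalize the violation of any rule.

**Lemma 1.** *Given a ranking and a collection of rules, let $f(S)$ be the number of rules violated by $S$. Then $f(\emptyset)-f(S)$ is a matrix bid with this ranking, and its entries are integers that can be computed in polynomial time.*

**Proof.** Let $g_p(c,c')$ be minus the number of rules at position $p$ violated by the pair $(c,c')$, and let $\psi(p,c)=\sum_{q>p}g_q(c,c)$. Since $\psi(m,c)=0$ and $\psi(0,0)=-f(\emptyset)$,

$$f(\emptyset)-f(S)=\sum_{p=1}^m\big[g_p(c_{p-1},c_p)+\psi(p,c_p)-\psi(p-1,c_{p-1})\big].$$

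The $p$th term vanishes if $c_p=c_{p-1}$. It therefore suffices to put $g_p(k-1,k)+\psi(p,k)-\psi(p-1,k-1)$ in row $p$ and column $k$. □

**Theorem 1.** *The winner determination problem with two matrix bids is NP-hard, even if both bids are non-decreasing and submodular. For two unrestricted matrix bids, it is NP-hard to approximate within any factor smaller than 2.*

**Proof.** We reduce from positive 1-in-3 satisfiability (Schaefer [17]). Given clauses of three distinct variables each, this problem asks for a truth assignment with exactly one true variable in every clause.

Create a plus item and a minus item for every occurrence of a variable in a clause. Bidder 1 ranks the items variable by variable, and bidder 2 ranks them clause by clause. Within each such block, the plus items come first. A set is acceptable to bidder 1 if its part in each of his blocks consists of exactly the plus items or exactly the minus items. It is acceptable to bidder 2 if it has one plus item and two minus items in each of his blocks.

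Acceptable sets have $m/2$ items, so two disjoint acceptable sets are complementary. Call a variable true if its plus items go to bidder 2. Then disjoint acceptable sets exist if and only if we have a yes-instance.

Acceptability is described by rules of the form $c_p\in C_p$. For a block that occupies positions $2e+1,\dots,2e+2d$, both bidders require $c_{2e+2d}=e+d$. In addition, bidder 1 requires $c_{2e+d}\in\{e,e+d\}$, and bidder 2 requires $c_{2e+d}=e+1$.

For each bidder, find the first rule with $0\notin C_p$, and add 0 to all later sets $C_p$. Counters do not decrease, so the acceptable sets stay the same, while the empty set now violates exactly one rule. By Lemma 1, $1-f_j(S)$ is a matrix bid. It equals 1 on acceptable sets and is at most 0 elsewhere. The optimum is therefore 2 for a yes-instance and 1 otherwise, which proves the second claim.

For the first claim, add $4m(m+1-k)$ to every entry in column $k$. This adds to both bids an increasing concave function $\sigma(|S|)$, whose increments are at least $4m$ and decrease by $4m$ at each step. As $0\le f_j\le m$, the bids become non-decreasing and submodular. Every allocation satisfies $\sigma(|S_1|)+\sigma(|S_2|)\le2\sigma(m/2)$, so the value $2+2\sigma(m/2)$ is reached exactly for yes-instances. □

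The factor 2 is best possible. The best set of a single bidder is found by a path computation [4], and one can serve the better of the two bidders.

## 3. The harmonic width of a profile

A *slot* is a pair $(i,j)$ of an item and a bidder, and $V=G\times B$ is the set of slots. The slots of bidder $j$, in the order of his ranking, form *line* $j$.

Let $A\subseteq V$. An item is *split* by $A$ if some but not all of its slots are in $A$, and $s(A)$ denotes the number of split items. A *run* of $A$ is a maximal sequence of consecutive slots of one line that lie all inside or all outside $A$. With $H(\ell)=1+\frac12+\dots+\frac1\ell$ and $H(0)=0$, we define

$$\lambda(A)=s(A)+\sum_{R\text{ run of }A}H(|R|). \tag{2}$$

For example, take the rankings $(a,b,c,d)$ and $(b,d,a,c)$, and let $A$ contain the first two slots of each line. Items $a$ and $d$ are split and there are four runs of length 2, so $\lambda(A)=8$.

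A *decomposition* of a finite set is a rooted binary tree whose leaves are its elements. We identify each node with the set of leaves below it. The width of a decomposition of $V$ is the largest value of $\lambda$ on its nodes. The *harmonic width* $\omega=\omega(\Pi)$ is the smallest width of a decomposition of $V$.

**Lemma 2.** *The function $\lambda$ is submodular, and $\lambda(A)=\lambda(V\setminus A)\ge nH(m)$ for all $A$.*

**Proof.** Symmetry is clear, and the inequality follows from the subadditivity of $H$. The function $s$ is the cut function of a hypergraph, and hence submodular.

Let $F(A)$ be the contribution to (2) of the runs inside $A$. Suppose that a slot outside $A$ is directly preceded by $a$ consecutive slots of $A$ and directly followed by $a'$ such slots. Adding it changes $F$ by $H(a+a'+1)-H(a)-H(a')$. This is decreasing in $a$ and in $a'$, so $F$ is submodular. Hence so is $\lambda(A)=s(A)+F(A)+F(V\setminus A)$. □

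Throughout, we write $h=\max_{v\in V}\lambda(\{v\})$. Notice that

$$nH(m)\le h\le\omega\qquad\text{and}\qquad h\le(n+3)H(m). \tag{3}$$

To compare $\omega$ with treewidth, we use the carving width $\mathrm{cw}(K)$ of a graph $K$. It is defined like $\omega$, with decompositions of the vertex set, and with the number of edges leaving a set in place of $\lambda$. If $K$ has maximum degree $\Delta$, then (see Bienstock [18])

$$\mathrm{tw}(K)\le2\,\mathrm{cw}(K)\qquad\text{and}\qquad\mathrm{cw}(K)\le\Delta(\mathrm{tw}(K)+1). \tag{4}$$

The profile $\Pi^N$ arises from $\Pi$ by *cloning*: every item is replaced by $N$ new items, which appear consecutively and in the same order in all rankings. This corresponds to dividing each lot into $N$ parts.

**Lemma 3.** *Let $t=t(\Pi)$ and $N\ge1$. Then*

(a) $\omega(\Pi)\le5n^2\,t\,H(m)$;

(b) $t\,H(N)\le6n\,\omega(\Pi^N)$, *and in particular* $t\le6n\,\omega(\Pi)$;

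(c) $t\le t(\Pi^N)\le2t+1$.

**Proof.** (a) By (4), the items have a decomposition in which at most $2n(t+1)\le4nt$ edges of the ranking graph leave any node $X$. The set $X\times B$ splits no item and has at most $n(4nt+1)$ runs. Refine each leaf $\{i\}\times B$ arbitrarily. The new nodes split at most one item and have at most $3n$ runs. The bound follows.

(b) Let $K$ be the graph on the slots of $\Pi$ that joins consecutive slots of each line, and joins $(i,j)$ to $(i,j+1)$ for $j<n$. The ranking graph is a minor of $K$. Every slot of $\Pi$ corresponds to a *class* of $N$ consecutive slots of $\Pi^N$, and we identify it with the first of these.

Let $A$ be a set of slots of $\Pi^N$. Mark a class if it contains the first or last slot of a run of $A$. The runs that meet a given class contribute at least $H(N)$ to $\lambda(A)$, and a run meets at most two marked classes. Thus the number $z$ of marked classes is at most $2\lambda(A)/H(N)$.

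At most $z$ edges of $K$ within lines leave $A\cap V$. If an item of $\Pi$ is split by $A\cap V$, then either one of its classes is marked, or all its $N$ clones are split by $A$. The number of edges of $K$ leaving $A\cap V$ is therefore at most

$$z+(n-1)\big(z+\lambda(A)/N\big)\le3n\lambda(A)/H(N).$$

Restricting an optimal decomposition for $\Pi^N$ to $V$ gives $\mathrm{cw}(K)\le3n\,\omega(\Pi^N)/H(N)$. Now apply (4).

(c) Contracting the clones of each item gives the first inequality. For the second, replace every item in the bags of a tree decomposition by its first and last clone. The other clones merely subdivide an edge between these two. □

## 4. Dynamic programming for the matrix bid auction

### 4.1. Finding a decomposition

A weighting $\mu:V\to[0,h]$ is called *linked* if

$$\lambda(Z)\ge\min\{\mu(Z),\mu(V\setminus Z)\}\qquad\forall Z\subseteq V. \tag{5}$$

The following lemma supplies both the decomposition for our algorithm and the witness for our lower bound.

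**Lemma 4.** *A decomposition of width at most $5\omega$ can be found in time $2^{O(\omega)}$. Moreover, there is a linked weighting with $\mu(V)\ge\omega-2h$.*

**Proof.** We first show that every linked weighting has $\mu(V)\le3\omega$. If $\mu(V)\le3h/2$, this follows from (3). Otherwise, walk down an optimal decomposition, always to the heavier child, until the weight is at most $2\mu(V)/3$. The node $Z$ that is reached has weight at least $\mu(V)/3$, so $\omega\ge\lambda(Z)\ge\mu(V)/3$.

Next, for $U\subseteq V$, we define a weighting $\mu_U$ that vanishes on $U$. Every item split by $U$ gives weight 1 to one of its slots outside $U$. Every run $R$ of $U$ that is not last in its line gives weight $H(|R|)$ to its own last slot or to the next slot, whichever lies outside $U$. We claim that

$$\lambda(U)-h\le\mu_U(V)\le\lambda(U),\qquad\mu_U(Y)\le\lambda(Y)\quad\forall Y\subseteq V\setminus U. \tag{6}$$

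The first part follows from (3). For the second part, notice that an item which gives weight to $Y$ is split by $Y$. In a given line, let $R_1,\dots,R_q$ be the runs that give weight to $Y$. Let them end at positions $p_1<\dots<p_q$, and put $p_0=0$. Exactly one of the slots at positions $p_u$ and $p_u+1$ lies in $Y$, for each $u\ge1$. Hence the interval $(p_{u-1},p_u]$ is a union of runs of $Y$. It contains $R_u$, so these runs contribute at least $H(|R_u|)$ to $\lambda(Y)$. This proves (6). In particular, $\mu_U$ takes values in $[0,h]$.

We now grow a decomposition from the root $V$. A leaf $U$ with at least two slots is divided as follows.

*Case 1: $\mu_U$ is not linked.* Take a set $Z$ that violates (5). By symmetry and (6),

$$\lambda(U\cup Z)=\lambda(V\setminus(U\cup Z))\ge\mu_U(V\setminus Z)>\lambda(Z).$$

Submodularity gives $\lambda(U\cap Z)\le\lambda(U)+\lambda(Z)-\lambda(U\cup Z)<\lambda(U)$. The same argument for $V\setminus Z$ gives $\lambda(U\setminus Z)<\lambda(U)$. Neither $U\cap Z$ nor $U\setminus Z$ equals $U$, so both are non-empty. They become the children of $U$.

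*Case 2: $\mu_U$ is linked.* The children are $\{v\}$ and $U\setminus\{v\}$, for any $v\in U$. By Lemma 2 and (6), $\lambda(U\setminus\{v\})\le\lambda(U)+h\le\mu_U(V)+2h$.

Case 2 applies at the root, where $\mu_V=0$. Let $M$ be the largest value of $\mu_U(V)$ met in Case 2. By induction, every node has $\lambda\le M+2h$. Hence $\omega\le M+2h\le5\omega$, which proves both bounds.

It remains to test (5). Each non-zero weight is at least 1, so the support of $\mu_U$ has at most $\lambda(U)\le5\omega$ slots. For every subset $T$ of the support, we minimize $\lambda(Z)$ over the sets $Z$ that meet the support in $T$. This is a submodular minimization, which takes polynomial time (Schrijver [19]). Finally, $nm\le(m+1)^n\le e^{\omega}$ by (3), so polynomial factors are absorbed in $2^{O(\omega)}$. □

### 4.2. Solving the winner determination problem

A *$(\max,+)$-circuit* for $\Pi$ is an acyclic network whose source nodes hold entries $b_{ijk}$ or real constants. Every other node takes the maximum or the sum of two earlier nodes. Its size is its number of nodes. The longest path recursion of [4] is an example.

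An *exact formulation* for $\Pi$ is a linear program, possibly with extra variables, whose feasible region projects onto the convex hull $P(\Pi)$ of the incidence vectors of all allocations. Its size is its number of inequalities.

**Theorem 2.** *The winner determination problem can be solved with $(n+1)^{O(\omega)}$ operations. Every profile has a $(\max,+)$-circuit that computes the optimum for all entries, and an exact formulation, both of size $(n+1)^{O(\omega)}$.*

**Proof.** Introduce a variable $o_i\in B\cup\{0\}$ for the owner of each item, and a counter $c_{jp}\in\{0,\dots,p\}$ for each bidder and position, with $c_{j0}=0$. Slot $(i,j)$, with $p=r_{ij}$, *involves* $o_i$, $c_{j,p-1}$ and $c_{jp}$. If $o_i=j$, it requires $c_{jp}=c_{j,p-1}+1$ and earns $b_{i,j,c_{jp}}$. Otherwise, it requires $c_{jp}=c_{j,p-1}$ and earns 0. The assignments that meet all requirements correspond to the allocations, and their earnings are the values of these allocations.

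A variable is *shared* by $A\subseteq V$ if it is involved in a slot inside $A$ and in a slot outside $A$. The shared variables are the owners of the split items, and the counters at the ends of the runs that are not last in their line. A *state* of $A$ is an assignment to these variables in which the counter rises by one of $0,\dots,|R|$ along each such run $R$. Every allocation induces a state of $A$. Since $|R|+1\le e^{H(|R|)}$ and $n+1>e$, there are at most $(n+1)^{\lambda(A)}$ states.

Take the decomposition from Lemma 4. We compute a value $T_A(\alpha)$ for the states $\alpha$ of each node $A$. At a leaf, this is the largest amount the slot can earn in a feasible extension of $\alpha$. At a node with children $A_1$ and $A_2$, we put

$$T_A(\alpha)=\max\{T_{A_1}(\alpha_1)+T_{A_2}(\alpha_2)\}, \tag{7}$$

where $\alpha_1,\alpha_2$ range over the states that agree with each other and with $\alpha$ on common variables. States with nothing to maximize over are discarded.

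A variable involved in both $A_1$ and $A_2$ is shared by both, and a variable shared by $A$ is shared by at least one of them. By induction, $T_A(\alpha)$ is earned by an extension of $\alpha$ that meets all requirements in $A$. Also by induction, it is at least the earnings in $A$ of any allocation that induces $\alpha$. The root has a single state, and its value is therefore the optimum. An optimal allocation follows by tracing back. There are fewer than $2nm$ nodes, each with at most $(n+1)^{10\omega}$ pairs of states in (7).

The computation is a $(\max,+)$-circuit whose only constant is 0. We turn it into a linear program as in Martin et al. [20]. Send one unit of flow backwards from the output. A maximum node divides its flow over its two predecessors, and a sum node passes its whole flow to both. Let $x_{ijk}$ be the flow that reaches $b_{ijk}$. Then $b\cdot x$ is at most the value of the circuit, with equality if every maximum node uses a best predecessor. As this holds for all $b$, the possible vectors $x$ form $P(\Pi)$. □

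For identical rankings, we recover a bound of the form $m^{O(n)}$, although with a larger exponent than in [4]. The theorem also covers rankings that are far from identical.

**Corollary 1.** *For fixed $n$, the winner determination problem can be solved in polynomial time in each of the following cases.*

(a) *The ranking graph has bounded treewidth.*

(b) *The items are the leaves of a common binary tree, and each bidder obtains his ranking by choosing at every node which subtree comes first.*

(c) *After deleting $O(\log m)$ items, the positions of any item in any two rankings differ by $O(\log m)$.*

**Proof.** We show that $\omega=O(\log m)$. Case (a) is Lemma 3(a). In case (b), for each node $X$ of the tree, $X\times B$ has at most $3n$ runs and splits no item. The leaves are refined as in Lemma 3(a).

In case (c), let $k$ items be deleted, and let the remaining positions differ by at most $d$. Sort the slots of the remaining items by these positions, and insert the other slots so that each line stays in order. An initial segment of this sequence has at most $2n$ runs. If it is cut off at position $p$, each remaining item that it splits lies within distance $d$ of $p$ in the first reduced ranking. So it splits at most $k+2d+1$ items. The initial segments and the single slots form a decomposition. □

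### 4.3. A matching lower bound

We now show that there is no profile on which another pure dynamic program is more than polynomially smaller.

**Theorem 3.** *For every $n\ge2$ there is an $\varepsilon_n>0$ with the following property. For every profile $\Pi$ of $n$ rankings, every $(\max,+)$-circuit that computes the optimum for all non-decreasing matrix bids with profile $\Pi$ has size at least $2^{\varepsilon_n\omega(\Pi)}$.*

**Proof.** Consider such a circuit, of size $\nu$. Let $\mathcal F$ be the set of incidence vectors of the allocations that sell every item. Let $a\in\mathcal F$ be uniformly random, so that each item goes to an independent random bidder. We will assign a constant fraction of $\mathcal F$ to nodes of the circuit, and show that each node receives very little.

*Step 1: the vectors produced by the circuit.* By distributivity, each node $g$ computes a maximum of terms $b\cdot x+\gamma_x$, with $x$ a non-negative integer vector and $\gamma_x$ a constant. Let $X_g$ be the set of those vectors $x$ that have the largest coordinate sum. At a sum node, $X_g=X_{g_1}+X_{g_2}$. At a maximum node, $X_g$ is $X_{g_1}$, $X_{g_2}$, or their union.

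Fix any vector $w$ and take $b=\tau\mathbf 1+w$. For large $\tau$, these bids are non-decreasing and the optimum is $\tau m+\max_{x\in\mathcal F}w\cdot x$. At the output node, it follows that

$$\max_{x\in X_{\rm out}}(w\cdot x+\gamma_x)=\max_{x\in\mathcal F}w\cdot x\qquad\forall w.$$

Scaling $w$ removes the constants, so $X_{\rm out}$ and $\mathcal F$ have the same convex hull. The 0/1 vectors in $\mathcal F$ are all vertices of this hull, and they are its only integer points. Hence $X_{\rm out}=\mathcal F$. In particular, $\nu\ge nm$.

Let $Y_g$ be the set of non-negative integer vectors $y$ such that $x+y\in\mathcal F$ for all $x\in X_g$.

*Step 2: balanced nodes.* Take the linked weighting $\mu$ of Lemma 4 and put $M=\mu(V)$. Assume for now that $M\ge3nh$. Write $\mu(x)=\sum_{i,j,k}\mu(i,j)x_{ijk}$. Call a node $g$ *balanced* if both $X_g$ and $Y_g$ contain a vector of weight at least $M/(6n)$.

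The weight $\mu(a)$ has mean $M/n$ and is at most $M$. So $\mu(a)\ge M/(2n)$ with probability at least $1/(2n)$.

For such an $a$, walk backwards from the output, maintaining $a=x+y$ with $x\in X_g$ and $y\in Y_g$. Initially $x=a$ and $y=0$. At a maximum node, move to a predecessor $g'$ with $x\in X_{g'}\subseteq X_g$. At a sum node, write $x=x_1+x_2$ with $x_u\in X_{g_u}$, follow the heavier part, and add the lighter part to $y$.

At a source node we have $\mu(x)\le h\le2\mu(a)/3$. Stop at the first node with $\mu(x)\le2\mu(a)/3$. There, both $x$ and $y$ weigh at least $\mu(a)/3$, so the node is balanced. Consequently,

$$\sum_{g\text{ balanced}}\Pr[a\in X_g+Y_g]\ge\frac1{2n}. \tag{8}$$

*Step 3: what a node fixes.* There is a constant $0<\kappa\le1/n$, depending only on $n$, such that

$$\Pr[\mathrm{Bin}(\ell,1/n)=k]\le e^{-\kappa H(\ell)}\qquad\forall\ell\ge1,\ \forall k. \tag{9}$$

Indeed, the largest such probability is smaller than 1 for each $\ell$, and it is $O(\ell^{-1/2})$.

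Fix a balanced node $g$, and define $D$ by $\Pr[a\in X_g+Y_g]=e^{-\kappa D}$. A vector *uses* slot $(i,j)$ if some coordinate $(i,j,k)$ is positive. Let $A$ be the set of slots used by some vector of $X_g$, let $A'$ be the set of slots used by some vector of $Y_g$, and let $W$ be the set of remaining slots. No item has a slot in $A$ and a slot in $A'$, since some $x+y$ would then sell it twice. Also, $\mu(A)$ and $\mu(A')$ are at least $M/(6n)$.

No allocation in $X_g+Y_g$ uses a slot of $W$. If item $i$ has $q_i$ slots in $W$, the probability that $a$ avoids $W$ is $\prod_i(1-q_i/n)\le e^{-|W|/n}$. Thus

$$|W|\le D. \tag{10}$$

Delete the slots of $W$ from line $j$. What remains consists of maximal stretches that lie alternately in $A$ and in $A'$, which we call *blocks*. We claim that in each block but the last, all allocations of $X_g+Y_g$ use the same number of slots.

To see this, let $(i,j)\in A'$, and choose $y\in Y_g$ and $k$ with $y_{ijk}=1$. For every $x\in X_g$, the allocation $x+y$ uses exactly $k-1$ slots of line $j$ before $(i,j)$. So the number of such slots used by $x$ is the same for all $x\in X_g$. For a block in $A$ that is not last, apply this to a slot of the next block and, if there is one, to a slot of the previous block. Subtracting proves the claim for this block. For blocks in $A'$, exchange the roles of $X_g$ and $Y_g$.

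Let $E_j$ be the sum of $H(|R|)$ over all blocks $R$ of line $j$ but the last. The numbers of slots that $a$ uses in these blocks are independent binomial variables. By (9),

$$E_j\le D\qquad\forall j\in B. \tag{11}$$

*Step 4: a cheap cut.* In each line that has a block, attach every slot of $W$ to the block of the nearest earlier slot outside $W$, or to the first block if there is none. Let $Z$ be the union of the enlarged blocks that come from $A$. Then $A\subseteq Z\subseteq V\setminus A'$, so (5) gives $\lambda(Z)\ge M/(6n)$.

An item without a slot in $W$ has all its slots in $A$ or all in $A'$. Hence $s(Z)\le|W|$. The runs of $Z$ are the enlarged blocks and the lines without blocks. Using $H(\ell+\ell')\le H(\ell)+\ell'$, and bounding the last run of each line by $H(m)$, we obtain from (10) and (11)

$$\frac M{6n}\le\lambda(Z)\le2|W|+\sum_jE_j+nH(m)\le(n+2)D+h.$$

By (8), some balanced node has $e^{-\kappa D}\ge1/(2n\nu)$. Therefore

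$$M\le6nh+\frac{6n(n+2)}{\kappa}\ln(2n\nu).$$

This inequality also holds if $M<3nh$. Finally, $\omega\le M+2h$, $h\le(n+3)H(m)$ and $\nu\ge nm$. So $\omega$ is at most $\log\nu$ times a constant that depends only on $n$. □

Treewidth cannot replace $\omega$ in Theorems 2 and 3. There are profiles $\Pi_k$ of two rankings on $k$ items with treewidth $\Theta(k)$ (see [6,7]). We enlarge $\Pi_k$ to $m=k2^k$ items in two ways.

- Append the new items to both rankings in the same order. Then $\omega=O(\log m)$, by the proof of Corollary 1(c).
- Clone each item $2^k$ times. Then $\omega=\Theta(\log^2m)$, by Lemma 3.

Both profiles have treewidth $\Theta(\log m)$. The first has a circuit of polynomial size, whereas the smallest circuit for the second has size $m^{\Theta(\log m)}$.

## 5. Lower bounds beyond dynamic programming

Theorem 3 says nothing about methods such as branch-and-price. In this section, we show that profiles of large width can encode hard problems. Unlike in Theorem 1, the rankings are given, and we may only choose the entries.

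### 5.1. Expressing constraints with given rankings

Fix an integer $Q\ge1$. A *window* of bidder $j$ consists of:

- $2Q$ items, called *fillers*;
- $k\ge1$ items, called *links*, which he ranks below these fillers;
- a list $L\subseteq\{0,1\}^k$ of patterns for these links, with $(k+1)|L|\le Q$.

A *window system* is a collection of windows with two properties. First, if two windows belong to the same bidder, he ranks all items of one above all items of the other. Second, each filler occurs in only one window, and each link occurs in exactly two windows, which belong to different bidders.

A *solution* assigns a bit to every link, such that the bits in each window form a pattern of its list. An allocation *induces* bit 1 on a link if the lower numbered of its two bidders wins it, and bit 0 otherwise.

**Lemma 5.** *Given a window system for $\Pi$, one can compute in polynomial time integer matrix bids with profile $\Pi$ and an integer $\theta$, such that no allocation is worth more than $\theta$, and the allocations of value $\theta$ induce exactly the solutions.*

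**Proof.** We read a pattern as an instruction. The lower numbered bidder of a link should win it if and only if its bit is 1, and the other bidder if and only if its bit is 0. Number the windows of a bidder $u=1,2,\dots$ along his ranking, and the patterns of each window $q=0,\dots,|L|-1$. He gets the following rules.

1. He wins no item outside his windows.
2. Just before the first link of window $u$, his counter equals $uQ+(k+1)q$ for some pattern $q$.
3. If, just before a link of window $u$, his counter lies between $uQ+(k+1)q$ and $uQ+(k+1)q+k$, then he treats this link as pattern $q$ prescribes.

Suppose that he obeys all rules. From the first to the last link of a window, he can only win links of that window. His counter thus stays within one interval of rule 3, and he follows a single pattern.

Conversely, he can follow any choice of one pattern per window. On arrival at window $u$, his counter lies in $[(u-1)Q,uQ-1]$, and the value needed in rule 2 lies in $[uQ,(u+1)Q-1]$. He reaches this value by taking fewer than $2Q$ fillers. After the links, his counter is still below $(u+1)Q$.

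Let bidder $j$ bid $f_j(\emptyset)-f_j(S)$ as in Lemma 1, plus 1 for each of his links in $S$. Let $\theta$ be the number of links plus $\sum_jf_j(\emptyset)$. No allocation is worth more than $\theta$. Equality holds if and only if all rules are obeyed and every link is won by one of its two bidders. In that case the two patterns containing a link agree on its bit, so a solution is induced. Every solution arises in this way, since no filler occurs in two windows. □

### 5.2. Classes that are closed under cloning

A class $\mathcal C$ of profiles is *closed under cloning* if $\Pi\in\mathcal C$ implies $\Pi^N\in\mathcal C$ for all $N$, up to renaming of the items. The exponential time hypothesis (ETH) states that, for some $\varepsilon>0$, 3SAT with $\ell$ variables cannot be solved in time $O(2^{\varepsilon\ell})$.

A binary constraint satisfaction problem on a graph $\Gamma$ asks for a value in $\{0,\dots,D-1\}$ for each vertex, such that each edge receives one of its allowed pairs of values. Marx [14] proves the following under ETH. For any recursively enumerable class of graphs of unbounded treewidth, there is no function $f$ such that the instances $I$ on graphs $\Gamma$ of this class can be decided in time $f(\Gamma)|I|^{o(\mathrm{tw}(\Gamma)/\log\mathrm{tw}(\Gamma))}$.

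**Theorem 4.** *Assume ETH. Fix $n\ge2$, and let $\mathcal C$ be a recursively enumerable class of profiles of $n$ rankings that is closed under cloning. The following are equivalent.*

(i) *The winner determination problem on $\mathcal C$ can be solved in polynomial time.*

(ii) *The treewidth $t$ is bounded on $\mathcal C$.*

(iii) *$\omega=O(\log m)$ on $\mathcal C$.*

*If these conditions fail, the instances $I$ with a profile in $\mathcal C$ cannot be solved in time $f(t)|I|^{o(t/\log t)}$ for any function $f$.*

**Proof.** Lemma 3(a) shows that (ii) implies (iii), and Theorem 2 shows that (iii) implies (i). It remains to prove the lower bound when $t$ is unbounded.

Consider a binary constraint satisfaction instance on the ranking graph $\Gamma$ of some $\Pi\in\mathcal C$. Such a $\Pi$ can be found by enumeration, in time depending only on $\Gamma$. We may assume $D\ge2$. Put $\beta=\lceil\log_2D\rceil$ and $Q=(2n\beta+1)D^2$. A *group* is a sequence of $\beta$ links with the same two bidders. It will spell a value in binary.

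Clone each item $N=4nQ+(2n-1)\beta$ times. We use the clones of each item, in their common order, as:

1. $2Q$ reserve fillers for each bidder;
2. a group for bidders 1 and $j$, for each $j\ge2$;
3. $2Q$ main fillers for each bidder $j\ge2$;
4. a second group for bidders 1 and $j$, for each $j\ge2$;
5. $2Q$ main fillers for bidder 1;
6. a group for bidders 1 and 2.

Notice that every bidder has a group before his main fillers and a group after them.

Let $v_1,\dots,v_m$ be the ranking of bidder $j$ in $\Pi$. His first window consists of his reserve fillers in $v_1$ and his groups before his main fillers in $v_1$. Each further window consists of his main fillers in some $v_u$ and all his subsequent groups, up to his main fillers in $v_{u+1}$, or up to the end if $u=m$.

The list of a window requires that its groups within one item spell the same value in $\{0,\dots,D-1\}$. If the window meets both $v_u$ and $v_{u+1}$, the list also requires that the two values are allowed on this edge of $\Gamma$. A window has at most $2n\beta$ links and at most $D^2$ patterns, so this is a window system.

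Within the clones of one item, a window of bidder 1 forces all groups in parts 2 and 4 to agree. A window of bidder 2 extends this to part 6. Thus a solution gives each vertex of $\Gamma$ a single value. Every edge of $\Gamma$ is checked by some window, so solutions correspond exactly to satisfying assignments.

Lemma 5 yields an auction of polynomial size with profile $\Pi^N\in\mathcal C$. By Lemma 3(c), its treewidth lies between $\mathrm{tw}(\Gamma)$ and $2\,\mathrm{tw}(\Gamma)+1$. The theorem of Marx completes the proof. □

### 5.3. Arbitrary profiles

Without clones, there is no obvious supply of fillers. We obtain one by giving up most of the items. A sampling argument in the spirit of Karger [21] shows that enough structure survives.

**Theorem 5.** *There is a constant $d$, and for every $n\ge2$ a constant $C_n$, with the following property. Let $\Pi$ be a profile of $n$ rankings, and let $\Phi$ be a 3SAT formula of length $\ell$ with $\omega(\Pi)\ge C_n\ell^d\log m$. Then there are integer matrix bids with profile $\Pi$ and an integer $\theta$ such that:*

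- *no allocation is worth more than $\theta$;*
- *some linear map sends the incidence vectors of the allocations of value $\theta$ onto the satisfying assignments of $\Phi$.*

*Given advice of polynomial length that depends only on $\Pi$, the bids and $\theta$ can be computed from $\Phi$ in time polynomial in $m$.*

**Proof.** In this proof, constants in $O(\cdot)$ may depend on $n$. We construct a window system with $Q=32$.

*Step 1: sampling.* The *zone* of an item consists of the item itself and the (at most) 128 items directly above it in each ranking. Two items *conflict* if their zones intersect. An item conflicts with at most $\Delta=(128n+1)^2$ others. It is *eligible* if it is not among the first 128 items of any ranking.

Independently mark each item with probability $1/2$, and give it a uniformly random pair of distinct bidders. An item is *selected* if it is eligible and marked, and no conflicting item is marked. Selected items have disjoint zones. Let $K$ be the graph on $V$ that joins consecutive slots of each line, and that has a *link edge* between the two slots of each selected item that belong to its pair of bidders. Its maximum degree is at most 3.

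For $A\subseteq V$, let $\rho(A)$ be the number of runs and $\eta(A)$ the number of link edges leaving $A$. Put $s'(A)=s(A)-128n$. Among the eligible split items, we can greedily choose at least $s'(A)/(\Delta+1)^2$ whose selection depends on pairwise disjoint sets of marks. Each of these independently yields a link edge leaving $A$ with probability at least $2^{-\Delta-1}/n^2$. By the Chernoff bound, there is an $\alpha>0$, depending only on $n$, such that

$$\Pr[\eta(A)<\alpha s'(A)]\le e^{-\alpha s'(A)}.$$

At most $(2nm)^\rho$ sets have exactly $\rho$ runs. Summed over all sets with $\alpha s'(A)\ge\rho(A)\ln(8nm)$, these probabilities therefore total at most $\sum_{\rho\ge1}4^{-\rho}<1$. So we can fix an outcome with

$$\alpha s'(A)\le\max\{\eta(A),\ \rho(A)\ln(8nm)\}\qquad\forall A\subseteq V.$$

If $\delta(A)$ edges of $K$ leave $A$, then $\eta(A)\le\delta(A)$ and $\rho(A)\le\delta(A)+n$. Hence

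$$\lambda(A)\le s(A)+\rho(A)H(m)=O\big((\delta(A)+1)\log m\big).$$

By (4), we conclude that $\omega=O(\mathrm{tw}(K)\log m)$.

Chekuri and Chuzhoy [15] prove that every graph of treewidth $k$ has a square grid minor of side $\Omega(k^{\gamma})$, for an absolute constant $\gamma>0$. The advice consists of $\Pi$, the graph $K$, and a model of such a minor in $K$.

*Step 2: embedding the formula.* The reduction of Lichtenstein [22] turns $\Phi$, in polynomial time, into a formula with at most three literals per clause whose variable–clause graph is planar. Its satisfying assignments project exactly onto those of $\Phi$. Replace each variable with more than three occurrences by one copy per occurrence, and tie the copies together by a cycle of implications that follows the planar embedding. The resulting formula $\Phi'$ has a planar variable–clause graph $J$ of maximum degree at most 3.

Obtain $J'$ from $J$ by replacing each edge $uv$ by a new cycle $w_1w_2w_3w_4$ and the edges $uw_1$ and $w_3v$. This graph is also planar with maximum degree at most 3. A subdivision of it can thus be drawn, in polynomial time, in a grid of side polynomial in $\ell$ (Valiant [23]). For suitable $d$ and $C_n$, the grid minor from Step 1 is at least this large. As $J'$ has maximum degree at most 3, the minor model yields a subdivision of $J'$ in $K$.

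Each vertex $w_1$ has degree 3 in this subdivision, so one of its edges is a link edge. Of the two routes from $u$ to $v$ through the cycle, keep only one that contains this edge. We obtain a subdivision of $J$ in $K$ in which the path of *every* edge of $J$ contains a link edge.

*Step 3: the windows.* The links are the items whose link edges lie in this subdivision of $J$. Remove these edges from the subdivision. Each remaining component is an interval of one line and contains at most one vertex of $J$. It gives a window of the corresponding bidder, whose links are those incident with the component.

- A component without a vertex of $J$ has two links. Its list requires them to be equal.
- A component with a variable has one link for each occurrence. Its list requires them to be equal.
- A component with a clause has one link for each variable of the clause. Its list requires these bits to satisfy the clause.

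In all cases $k\le3$ and $(k+1)|L|\le32$.

As fillers of a window, take 64 of the 128 items that its bidder ranks directly above its first link. At most two windows have the same first link, and they can be given disjoint fillers. Since the zones of different links are disjoint, no filler occurs in another window. For the same reason, the fillers of a window come after all links of the earlier windows of its bidder. We thus have a window system.

In a solution, all links on the paths leaving a variable carry the same bit, and all clauses are satisfied. So the solutions correspond to the satisfying assignments of $\Phi'$. Now apply Lemma 5. The bit induced on link $i$ is $\sum_kx_{ijk}$ for its lower numbered bidder $j$, which is linear in $x$. □

We call a quantity *polylogarithmic* if it is at most $(\log m)^{O(1)}$, and *quasi-polynomial* if it is at most $2^{(\log m)^{O(1)}}$. For running times, the input length takes the place of $m$.

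**Corollary 2.** *Fix $n\ge2$. Every exact formulation for a profile of $n$ rankings has size $2^{\Omega((\omega/\log m)^{1/(2d)})}$. For every class $\mathcal C$ of such profiles, the following are equivalent.*

(i) *The harmonic width is polylogarithmic on $\mathcal C$.*

(ii) *The treewidth is polylogarithmic on $\mathcal C$.*

(iii) *The profiles in $\mathcal C$ have exact formulations of quasi-polynomial size.*

*Suppose moreover that, for some $\varepsilon>0$ and all large $\ell$, deciding 3SAT formulas of length $\ell$ requires Boolean circuits of size at least $2^{\ell^\varepsilon}$. Then these conditions are also equivalent to:*

(iv) *The winner determination problem on $\mathcal C$ can be solved in quasi-polynomial time.*

**Proof.** The size bound is trivial if $\omega/\log m$ is below a constant. Otherwise, apply Theorem 5 to the formula of length $O(r^2)$ stating that $z_{uv}=z_u\wedge z_v$ for all $1\le u<v\le r$, where $r=\Theta((\omega/\log m)^{1/(2d)})$. The face $b\cdot x=\theta$ of $P(\Pi)$ projects onto the convex hull of its satisfying assignments. This is the correlation polytope, and Fiorini et al. [24] show that every linear program projecting onto it has $2^{\Omega(r)}$ inequalities.

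Hence (iii) implies (i). By Theorem 2, (i) implies (iii) and (iv). By Lemma 3, (i) and (ii) are equivalent.

Finally, suppose that (iv) holds with running time $2^{O(\log^a|I|)}$, where $a\ge1$, and that (i) fails. Take $a'>a/\varepsilon$. Then $\mathcal C$ contains arbitrarily large profiles to which Theorem 5 applies with $\ell=\lceil\log^{a'}m\rceil$. Building in the advice gives Boolean circuits of size $2^{O(\log^am)}=2^{O(\ell^{a/a'})}$ for 3SAT formulas of length $\ell$, for infinitely many $\ell$. This contradicts the assumption. □

## 6. Conclusion and further research

We asked how much the rankings in a matrix bid auction with a fixed number of bidders may differ. They cannot be arbitrary, since two bidders already make winner determination NP-hard. For pure dynamic programming, the harmonic width answers the question for every profile: the smallest program has size $2^{\Theta(\omega)}$, and one of this size can be constructed from the rankings alone. An auctioneer can therefore collect the rankings first and estimate $\omega$ within a factor of 5, in time $2^{O(\omega)}$, before any entries are submitted. We did not optimize the constants in the exponents, and we make no claim about practical running times.

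Two questions remain open. First, for unrestricted algorithms we located the polynomial-time boundary only for recursively enumerable classes closed under cloning, assuming ETH. For other classes, and for linear programs, our characterization is at the quasi-polynomial level. It would be interesting to know whether every exact formulation has size $2^{\Omega(\omega)}$. Second, the constant in Theorem 3 depends on $n$. A characterization that is uniform in the number of bidders may require a finer notion of width.
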